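# A short proof of global convergence for shifted variable metric methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vlček and Lukšan proved that shifted variable metric methods with the Wolfe line search are globally convergent for uniformly convex functions with bounded second derivatives, under bounds on the method parameters and a condition on the update. We give a shorter, self-contained proof. It follows one scalar, which tends to infinity but grows in each iteration by a factor of at most one plus a constant multiple of the stepsize. Neither Zoutendijk's theorem nor a lower bound on the Hessian matrix is needed. With the other assumptions unchanged, the theorem therefore holds for convex functions that are bounded below.

**Keywords**

Unconstrained minimization, shifted variable metric methods, Wolfe conditions, global convergence

## 1 Introduction

A variable metric (VM) method minimizes a function $f:\mathcal R^N\to\mathcal R$ by the iteration $x_{k+1}=x_k+s_k$, where

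$$s_k=t_kd_k,\qquad d_k=-H_kg_k,\qquad k\ge1. \tag{1.1}$$

Here $g_k=\nabla f(x_k)$ and $H_k$ is symmetric positive definite. We write $f_k=f(x_k)$ and $y_k=g_{k+1}-g_k$. The stepsizes $t_k>0$ satisfy the Wolfe conditions

$$f_{k+1}-f_k\le\varepsilon_1t_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\varepsilon_2g_k^Td_k, \tag{1.2}$$

with fixed $0<\varepsilon_1<\varepsilon_2<1$. The method stops at a stationary point, so we suppose that $g_k\ne0$ for all $k$. Global convergence means

$$\liminf_{k\to\infty}|g_k|=0. \tag{1.3}$$

Vlček and Lukšan [7] introduced the shifted VM methods, in which $H_k$ is a positive multiple of the identity plus a positive semidefinite matrix $A_k$. Their main result is (1.3) for uniformly convex functions with bounded second derivatives and suitably bounded method parameters. It has two forms: [7, Theorem 3.4] covers any update that increases $\mathrm{Tr}A_k$ by at most a constant, and [7, Theorem 3.5] covers the shifted Broyden family under conditions on its scaling and free parameters.

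Their proof shows that $\|H_k\|$ grows at most linearly. It converts this into a bound on the angle between $d_k$ and $-g_k$, and then quotes Zoutendijk's theorem. The same authors continued the study of these methods in [8], [9]. We have not had access to the full texts of those two works, and we compare our argument with the one in [7], which is the simplest we know.

We prove both forms directly. The second Wolfe condition gives $\sum t_k=\infty$, the first gives $\sum t_k|g_k|^2<\infty$, and (1.3) follows.

Several ingredients are known. The lower bound on the shift and the computation of the trace of the update are from [7]. The inequality $|y_k|^2\le\mathrm{const}\cdot s_k^Ty_k$ is the one through which Powell [6] used convexity for the BFGS method. Bounding stepsizes from below on average goes back to [6] and to Byrd, Nocedal and Yuan [2]. Byrd and Nocedal [1] based the BFGS analysis on a single scalar, formed from the trace and the determinant, and Ding et al. [3] use that scalar without uniform convexity. What we add is the scalar (2.8) and its one-step estimate (2.10). None of the cited results is used in our proofs.

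Section 2 defines the methods, and Sections 2.1 and 2.2 contain the whole proof. Section 3 compares it with the proof in [7] and gives a consequence for scaled updates.

## 2 Shifted variable metric methods

We often drop the index $k$ and write $+$ for $k+1$. A shifted VM method, as defined in [7], uses matrices $H=\zeta I+A$, with $\zeta>0$ and $A$ symmetric positive semidefinite, such that

$$\zeta_+=\varrho\sigma,\qquad A_+y=\varrho\tilde s,\qquad \tilde s=s-\sigma y,\qquad \sigma=\mu b/|y|^2. \tag{2.1}$$

Here $b=s^Ty$, and $\varrho>0$, $\mu\in(0,1)$ are parameters. We also put

$$\tilde b=\tilde s^Ty=(1-\mu)b,\qquad \bar a=y^TAy.$$

The principal example is the shifted Broyden family

$$A_+=\gamma\Big(A-\frac{Ayy^TA}{\bar a}+\eta\,\frac{ww^T}{\bar a}\Big)+\varrho\,\frac{\tilde s\tilde s^T}{\tilde b},\qquad w=\frac{\bar a}{\tilde b}\,\tilde s-Ay, \tag{2.2}$$

with parameters $\gamma>0$ and $\eta\ge0$. If $\bar a=0$, which means $Ay=0$, the two terms with denominator $\bar a$ are left out. All parameters may depend on $k$. Any $\zeta_1>0$ and any symmetric positive semidefinite $A_1$ are allowed.

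### 2.1 Basic properties

By (1.1) and the second condition in (1.2),

$$b=t\,(g_+-g)^Td\ \ge\ (1-\varepsilon_2)\,t\,g^THg\ >\ 0. \tag{2.3}$$

Hence $y\neq0$, $\sigma>0$ and $\tilde b>0$.

For $\bar a>0$, the matrix $A-Ayy^TA/\bar a$ is positive semidefinite by the Schwarz inequality $(v^TAy)^2\le\bar a\,v^TAv$. Thus in all cases (2.2) expresses $A_+$ as a sum of positive semidefinite matrices. It also gives $A_+y=\varrho\tilde s$, because $w^Ty=0$. By induction, (2.2) defines a shifted VM method.

If a symmetric matrix $M$ has all its eigenvalues in $[0,\lambda]$, then diagonalization gives

$$|Mv|^2\le\lambda\,v^TMv,\qquad v\in\mathcal R^N. \tag{2.4}$$

### 2.2 Global convergence

**Assumption 2.1.** *The function $f$ is convex and bounded below. On the level set $\{x: f(x)\le f_1\}$ it has a continuous Hessian matrix $G(x)$, whose eigenvalues do not exceed a constant $\overline G>0$.*

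**Assumption 2.2.** *There are constants such that $0<\underline\varrho\le\varrho_k\le\overline\varrho$ and $0<\underline\mu\le\mu_k\le\overline\mu<1$ for all $k\ge1$.*

Assumption 2.2 is the same as in [7]. Assumption 2.1 is weaker than its counterpart there, since a uniformly convex function is bounded below.

**Lemma 2.1.** *Under Assumptions 2.1 and 2.2, a shifted VM method with line search (1.1)–(1.2) satisfies, for all $k\geq1$,*

$$\sigma_k\ge\underline\sigma\triangleq\underline\mu/\overline G,\qquad \zeta_k\ge\underline\zeta\triangleq\min(\zeta_1,\underline\varrho\,\underline\sigma). \tag{2.5}$$

**Proof.** The values $f_k$ decrease, so the segment from $x$ to $x_+$ lies in the convex level set. Thus $y=Ms$, where $M=\int_0^1G(x+\xi s)\,d\xi$ has its eigenvalues in $[0,\overline G]$. By (2.4),

$$|y|^2\le\overline G\,b, \tag{2.6}$$

and (2.5) follows from (2.1). $\square$

**Theorem 2.1.** *Let Assumptions 2.1 and 2.2 hold for a shifted VM method with line search (1.1)–(1.2). Suppose that, for some constant $C\ge0$,*

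$$\mathrm{Tr}A_{k+1}\le\mathrm{Tr}A_k+C\big(1+|\tilde s_k|^2/\tilde b_k\big),\qquad k\ge1. \tag{2.7}$$

*Then $\liminf_{k\to\infty}|g_k|=0$.*

**Proof.** Add all the shifts used so far to the trace:

$$\tau_k=\mathrm{Tr}A_k+\zeta_1+\dots+\zeta_k. \tag{2.8}$$

Then $\tau_k\ge k\underline\zeta$, and the eigenvalues of $H_k$ lie in $[\underline\zeta,\tau_k]$. By $s=\tilde s+\sigma y=-tHg$ and (2.4),

$$|\tilde s|^2+\sigma\tilde b\ \le\ |s|^2\ \le\ t^2\tau\,g^THg.$$

We divide by $\tilde b=(1-\mu)b$ and use (2.3) to get

$$\sigma+\frac{|\tilde s|^2}{\tilde b}\ \le\ \kappa\,t\,\tau,\qquad \kappa=\frac1{(1-\overline\mu)(1-\varepsilon_2)}. \tag{2.9}$$

By (2.7), $\tau_+-\tau\le\varrho\sigma+C+C|\tilde s|^2/\tilde b$. Since $1\le\sigma/\underline\sigma$, inequality (2.9) gives

$$\tau_+\le(1+Kt)\,\tau\le e^{Kt}\tau,\qquad K=\kappa\,(\overline\varrho+C+C/\underline\sigma). \tag{2.10}$$

As $\tau_k\to\infty$, it follows that $\sum t_k=\infty$. On the other hand, the first condition in (1.2) gives

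$$\varepsilon_1\underline\zeta\sum_{k\ge1}t_k|g_k|^2\ \le\ \sum_{k\ge1}(f_k-f_{k+1})\ \le\ f_1-\inf f\ <\ \infty.$$

Hence $\liminf_{k\to\infty}|g_k|=0$. $\square$

**Theorem 2.2.** *Let Assumptions 2.1 and 2.2 hold for the shifted Broyden method (2.2) with line search (1.1)–(1.2) and $\gamma_k\le1$, $k\ge1$. Suppose that, for some constant $C$,*

$$\eta_k|w_k|^2\le C\,\frac{\bar a_k}{\tilde b_k}\,|\tilde s_k|^2+|A_ky_k|^2,\qquad k\ge1. \tag{2.11}$$

*Then $\liminf_{k\to\infty}|g_k|=0$.*

**Proof.** Increasing $C$ preserves (2.11), so let $C\ge0$. Taking the trace in (2.2) and using (2.11), we obtain

$$\mathrm{Tr}A_+\le\gamma\big(\mathrm{Tr}A+C|\tilde s|^2/\tilde b\big)+\overline\varrho\,|\tilde s|^2/\tilde b, \tag{2.12}$$

which also holds when $\bar a=0$. Since $\gamma\le1$, condition (2.7) holds with the constant $C+\overline\varrho$. $\square$

Theorem 2.1 contains [7, Theorem 3.4], whose hypothesis $\mathrm{Tr}A_{k+1}\le\mathrm{Tr}A_k+C$ implies (2.7). It can therefore also replace that theorem in the treatment of limited-memory methods in [7, Section 4.3]. Theorem 2.2 contains [7, Theorem 3.5], since (2.11) is exactly condition (3.17) of [7].

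## 3 Comparison and consequences

### 3.1 Comparison with the original proof

The proof in [7] uses the following steps, none of which occurs above:

- Zoutendijk's theorem, quoted there without proof;
- the lower bounds on $|y|^2/b$ and $b/|s|^2$ that come from uniform convexity;
- the resulting uniform upper bounds on $\zeta_k$ and $|\tilde s_k|^2/\tilde b_k$;
- the bound $\|H_k\|=O(k)$ and the angle estimate derived from it.

Their place is taken by (2.9)–(2.10) and one summation of the first Wolfe condition. That summation is also a step in the usual proof of Zoutendijk's theorem. In addition, the Schwarz inequality replaces the quasi-product identity by which [7] shows that $A_+$ is positive semidefinite.

The two proofs use the trace differently. In [7] it must grow *at most* linearly, which requires bounding each increment by a constant. Here $\tau_k$ grows *at least* linearly by construction, and the line search bounds its relative increment.

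The linear upper bound can in fact fail under the assumptions of Theorem 2.2. Take $N=1$, $f(x)=x^4$, $\varepsilon_1=1/4$, $\varepsilon_2=1/2$, $\varrho=\gamma=1$ and $\mu=1/2$, and choose the stepsizes so that $x_k=2^{1-k}$. Then

$$f_+-f=-\tfrac{15}{16}x^4,\qquad gs=-2x^4,\qquad g_+=g/8,$$

so (1.2) holds. Also $w=0$, so (2.11) holds with $C=0$. Nevertheless $A_{k+1}=\tilde s_k/y_k=4^{k-1}/14$ grows exponentially.

The shift itself cannot be dropped. With $\mu=0$, $\zeta_1=0$, $\eta=0$, $\varrho=\gamma=1$ and $A_1$ positive definite, formula (2.2) is the classical DFP update, which satisfies (2.11). Liu et al. [4] show that DFP with Wolfe steps can violate (1.3) on a uniformly convex function with bounded second derivatives.

### 3.2 Scaling parameters greater than one

Because (2.10) is multiplicative, the restriction $\gamma_k\le1$ can be relaxed.

**Theorem 3.1.** *Theorem 2.2 remains true if $\gamma_k\le1$ is replaced by $\gamma_k\le1+C't_k$, $k\ge1$, for a constant $C'\ge0$, with all other assumptions kept.*

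**Proof.** Inequalities (2.9) and (2.12) were derived without using (2.7) or $\gamma\le1$. With $C\ge0$, they give

$$\tau_+\le(1+C't)\Big(\tau+(C+\overline\varrho)\big(\sigma+|\tilde s|^2/\tilde b\big)\Big)\le e^{K't}\tau,\qquad K'=C'+\kappa\,(C+\overline\varrho).$$

The argument after (2.10) now applies unchanged. $\square$

For example, put $a=y^THy$ and $c=s^TH^{-1}s=t^2g^THg$. The Schwarz inequality and (2.3) give

$$b/a\le c/b\le t/(1-\varepsilon_2).$$

Thus every choice $0<\gamma\le\max(1,\varrho c/b)$ is admissible in Theorem 3.1, with $C'=\overline\varrho/(1-\varepsilon_2)$. For $\varrho=1$ this includes the whole self-scaling interval $[b/a,\,c/b]$ of Oren and Luenberger [5]. Condition (2.11) is still required, so we make no claim about the shifted BFGS method ($\eta=1$) when that condition fails.
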